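# THE MULTIPLIER OF A STATE CONSTRAINT IN REGULAR PROBLEMS OF GOURSAT-DARBOUX TYPE

Claude

*Autonomous unpublished manuscript*

Convex Goursat-Darboux problems with $C^{1,1}$ state constraints and strictly feasible $C^{1,1}$ boundary data are considered. The adjoint function of an extremal is shown to be Lipschitz when the Hamiltonian is smooth along it and curved in the directions of the active normals. If the constraints are also $C^{3,1}$, the multiplier inside the square is a bounded density plus a bounded line density on countably many noncharacteristic arcs. A problem solved in closed form shows that the line part does occur.

## 1. Introduction

Mahmudov [10, Theorem 5.1] proved that a solution of a convex Goursat-Darboux inclusion with state constraints is optimal if it has an absolutely continuous adjoint function with integrable mixed derivative. He found this condition as a formal limit of discrete ones. The known necessary conditions contain an arbitrary Radon measure in place of that derivative [5]. We ask which measures actually occur.

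For ordinary control systems with regular first-order constraints, the multiplier has a bounded density inside the time interval. This is Hager's theorem [6]; see [3] for extensions. For elliptic problems, a splitting into a function and a line measure was obtained in [2] under assumptions on the shape of the active set. We know of no corresponding regularity result for Goursat-Darboux systems. The operator that governs the multiplier here is $\partial_t^2\partial_\tau^2$, which is not hypoelliptic. We assume nothing about the shape of the active set.

In the first part (Section 2) we state the problem and the regularity condition on an extremal. Nothing is claimed for extremals that violate this condition.

In the second part (Section 3) we prove that the multiplier has bounded marginals on $[0,1)$, so that the adjoint function is Lipschitz. Testing a multiplier against second differences is a classical device for variational inequalities [4].

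In the third part (Sections 4 and 5) we prove the main result: for $C^{3,1}$ constraints, the singular part of the multiplier is rectifiable. Where the slack of the constraint has nonzero mixed derivative, this follows from a monotonicity argument known in optimal transport [11]. The difficulty lies where that derivative vanishes, as it does on the boundary of an active region.

In the last part (Section 6) we solve a model problem for all positive boundary data. It shows that the condition of [10] is not necessary, even under Slater's condition. We also show that $C^{3,1}$ cannot be replaced by $C^{3,\delta}$ with $\delta<1$.

## 2. Preliminaries and formulation of the problem

Let $z=(t,\tau)\in Q=[0,1]^2$. We consider the problem

$$I(x)=\iint_Q L(z,x,x_{t\tau})\,dz\longrightarrow\inf,\qquad x_{t\tau}\in a(x)\ \text{ a.e.},\tag{2.1}$$

$$\phi_i(z,x(z))\le0\quad(i=1,\dots,m),\qquad x(t,0)=\alpha(t),\quad x(0,\tau)=\beta(\tau).\tag{2.2}$$

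Admissible solutions are absolutely continuous functions $x:Q\to R^n$ of finite cost that satisfy these constraints. The following is assumed throughout Sections 2–5.

- The graph of $a$ is convex, and $L(z,x,v)$ is Borel and convex in $(x,v)$.
- The $\phi_i$ are locally $C^{1,1}$ and convex in $x$.
- The data $\alpha,\beta$ are $C^{1,1}$, agree at $0$, and satisfy the constraints strictly.

The Hamiltonian

$$W(z,x,p)=\inf\{\langle p,v\rangle+L(z,x,v):v\in a(x)\}$$

is convex in $x$ and concave in $p$. In [10], $L$ does not depend on $v$, and $p$ is written $x^*$.

For a given $x$, put

$$w_i(z)=-\phi_i(z,x(z)),\qquad \nu_i(z)=\nabla_x\phi_i(z,x(z)),\qquad N(z)=(t,1]\times(\tau,1].$$

*Definition 2.1.* An *extremal* consists of an admissible $x$, finite nonnegative measures $\mu_i$ on $Q$, and a function $p$ on $[0,1)^2$ such that

(i) $p(z)=\iint_{N(z)}\gamma\,dz'+\sum_i\int_{N(z)}\nu_i\,d\mu_i$ for some bounded measurable $\gamma\in\partial_xW(z,x,p)$;

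(ii) $w_i=0$ on $\operatorname{supp}\mu_i$;

(iii) $x_{t\tau}$ attains the infimum in $W(z,x,p)$ a.e.

Write $\mu=\sum\mu_i$ and $Z=\operatorname{supp}\mu$. Let $Z^-$ be the union of the rectangles $[0,t]\times[0,\tau]$ with $(t,\tau)\in Z$. Let $\Pi(z)$ be the convex hull of all limits of $p(z_k)$ as $z_k\to z$.

*Condition 2.2.* An extremal is *regular* if:

(R1) $W_p$ exists and is Lipschitz near $(z,x(z),q)$ for all $z\in Z^-$ and $q\in\Pi(z)$;

(R2) for $z\in Z$ and $q\in\Pi(z)$, $W$ is $C^3$ near $(z,x(z),q)$, and the matrix $\kappa_{ij}=-\langle W_{pp}\nu_j,\nu_i\rangle$, indexed by the constraints active at $z$, is positive definite at that point.

The basic case is the linear system

$$x_{t\tau}=Ax+Bu,\quad u\in U,\qquad I=\iint_Q[g(z,x)+g_0(u)]\,dz.\tag{2.3}$$

Here $U$ is closed and convex, $g\in C^3$ is convex in $x$, and $g_0\ge0$ is finite and convex.

If $U$ is the whole space and $g_0=|u|^2/2$, every extremal is regular as soon as the active vectors $B^*\nu_i$ are linearly independent. If $g_0=0$ and $U$ is the unit ball, which is a problem of the form treated in [10], it suffices that $B^*q\neq0$ over $Z^-$ and that $B^*q$ and the active $B^*\nu_i$ be independent over $Z$.

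PROPOSITION 2.3. *The state $x$ of an extremal is optimal. Conversely, if some admissible pair in (2.3) satisfies all the constraints strictly, then every optimal pair belongs to an extremal.*

*Proof.* If $\xi$ is absolutely continuous and vanishes on the axes, Fubini's theorem gives

$$\iint\langle p,\xi_{t\tau}\rangle\,dz=\iint\langle\gamma,\xi\rangle\,dz+\sum_i\int\langle\nu_i,\xi\rangle\,d\mu_i.\tag{2.4}$$

Take $\xi=y-x$ with $y$ admissible. Convexity then gives $I(y)-I(x)\ge-\sum\int\langle\nu_i,y-x\rangle\,d\mu_i\ge0$.

Conversely, the Lagrange multiplier theorem in $C(Q)^m$ [9, Section 8.3] gives measures satisfying (ii) such that $u$ minimizes $I+\sum\int\phi_i\,d\mu_i$. Solve the Volterra equation (i) with $\gamma=A^*p+g_x$. By (2.4), the gradient of $\iint g+\sum\int\phi_i\,d\mu_i$ with respect to $u$ is $B^*p$. Hence $u(z)$ minimizes $g_0(u)+\langle p(z),Bu\rangle$ on $U$ a.e., which is (iii). □

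Below, $c$ and $C$ are positive constants that may change from line to line, and $|E|$ is Lebesgue measure.

## 3. Lipschitz continuity of the adjoint function

THEOREM 3.1. *For a regular extremal and every Borel set $E\subset[0,1)$,*

$$\mu(E\times[0,1])+\mu([0,1]\times E)\le C|E|.\tag{3.1}$$

*Consequently $p$ is Lipschitz on $[0,1)^2$. Near $Z^-$, the derivative $x_{t\tau}$ is Lipschitz and $x$ is $C^{1,1}$.*

*Proof.* Put $v=x_{t\tau}$ and $\Phi(z,q)=W_p(z,x(z),q)$. Near $Z^-$ we have $v=\Phi(z,p(z))$ a.e., so $v$ is bounded and $x$ is Lipschitz there.

By compactness we can fix $\rho>0$, less than half the distance from $Z$ to the axes, with the following property. For $z_0\in Z^-$, let $O$ be the disc of radius $3\rho$ about $z_0$, and let $O'$ be the $\rho$-neighbourhood of the convex hull of $p(O)$. Then $\Phi$ is $C$-Lipschitz on $O\times O'$. If $z_0\in Z$, then at every point of $O\times O'$ the seminorm $\|\xi\|=\langle-\Phi_q\xi,\xi\rangle^{1/2}$ satisfies

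$$\Big\|\sum_i\int\nu_i\,d\eta_i\Big\|\ge c\sum_i\eta_i(O)\tag{3.2}$$

for all nonnegative measures $\eta_i$ on $O\cap\operatorname{supp}\mu_i$.

Let $\lambda$ be the sum of Lebesgue measure and the first marginal of $\mu$. Disintegrate $\mu_i=\lambda(dt)\mu_{i,t}(d\tau)$, write $dt=e(t)\lambda(dt)$, and put

$$k(t)=\sum_i\mu_{i,t}[0,1]\le1,\qquad P_t(\sigma)=\sum_i\int_{(\sigma,1]}\nu_i(t,\tau)\,\mu_{i,t}(d\tau).$$

It suffices to prove $k\le Ce$ at $\lambda$-almost every $t\in(0,1)$. Fix a $\lambda$-Lebesgue point $t$ of $e$ and of $r\mapsto P_r\in L^1(0,1)$. We may suppose that $k=k(t)>0$ and that each $\mu_{i,t}$ is carried by the section of $\operatorname{supp}\mu_i$.

*Step 1: a band on which $P_t$ is large.* Divide $[0,1]$ into bands of length $\rho$, numbered from the top. Let $k_j$ be their masses under $\sum_i\mu_{i,t}$. For a small fixed $\varepsilon$, choose $j$ maximizing $\varepsilon^jk_j$. Then $k_j\ge c_\varepsilon k$, and the higher bands have total mass at most $2\varepsilon k_j$.

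Apply (3.2) at a point $z_0\in Z$ of band $j$ on this line. On the next lower band $J$ we obtain

$$\|P_t(\sigma)\|\ge ck_j-C\varepsilon k_j\ge c'k\qquad(\sigma\in J).\tag{3.3}$$

*Step 2: second differences.* If $(t,\tau)\in\operatorname{supp}\mu_i$, feasibility at $(t\pm h,\tau)$ and Taylor's formula give

$$\langle\nu_i,\;x(t+h,\tau)-2x(t,\tau)+x(t-h,\tau)\rangle\le Ch^2 .$$

Express $x$ through $\alpha,\beta,v$, integrate against $\mu_{i,t}$, and sum over $i$. This gives

$$\int_0^h\!\!\int_0^1\langle v(t+s,\sigma)-v(t+s-h,\sigma),P_t(\sigma)\rangle\,d\sigma\,ds\le Ch^2k.\tag{3.4}$$

Note that $P_t(\sigma)=0$ unless $(t,\sigma)\in Z^-$.

Put $T_s=(t+s-h,t+s]$, $q=p(t+s-h,\sigma)$ and $q'=q-\lambda(T_s)P_t(\sigma)$. By (i),

$$|p(t+s,\sigma)-q'|\le Ch+\int_{T_s}|P_r(\sigma)-P_t(\sigma)|\,\lambda(dr).\tag{3.5}$$

The right side tends to zero uniformly, since $\lambda(T_s\setminus\{t\})\to0$. We may therefore replace the difference of $v$ in (3.4) by $\Phi(t,\sigma,q')-\Phi(t,\sigma,q)$, with an error at most $C$ times that right side.

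By concavity of $W$, the scalar product of the new difference with $P_t(\sigma)$ is nonnegative. By (3.3), it is at least $c\lambda(T_s)k^2$ for $\sigma\in J$. Set

$$M_h=\int_0^h\lambda(T_s)\,ds=\int(h-|r-t|)_+\,\lambda(dr).$$

The last kernel is an integral of indicators of intervals centred at $t$. Hence $h^2/M_h\to e(t)$, and the last term of (3.5) has integral $o(M_h)$ in $(s,\sigma)$. So (3.4) yields

$$cM_hk^2\le Ch^2k+o(M_h),$$

and $k\le Ce(t)$. The other marginal is treated in the same way. The remaining assertions follow from (i) and $v=\Phi(z,p)$. □

## 4. The multiplier on a characteristic

In this section and the next, the extremal is regular and the $\phi_i$ are locally $C^{3,1}$. By Theorem 3.1 we may now write $\mu_i=dt\,\mu_{i,t}$ for $t<1$, with bounded masses.

Cover $Z\cap(0,1)^2$ by finitely many open rectangles $R\subset(0,1)^2$. By compactness they can be chosen so that the constraints active somewhere in $R$ give a uniformly positive definite matrix $\kappa$, and so that the smoothness in (R2) and Theorem 3.1 holds uniformly on $R$. We work in one such $R$ and keep only those constraints.

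LEMMA 4.1. *The function $(w_i)_{t\tau}$ is Lipschitz in $R$. For a.e. $t$, the derivative $V_i(\tau)=(w_i)_{tt}(t,\tau)$ exists for every $\tau$, and*

$$V_i''=\sum_j\kappa_{ij}\,\mu_{j,t}+f_i\,d\tau,\qquad|f_i|\le C.\tag{4.1}$$

*Proof.* The first assertion is the chain rule. For a.e. $t$ and all $\tau$,

$$x_{tt}=\alpha''(t)+\int_0^\tau v_t\,d\sigma,$$

and in $R$ we have $v_t=W_{pt}+W_{px}x_t+W_{pp}p_t$. In the last expression everything except $p_t$ is Lipschitz. By (i), $p_t(t,\cdot)$ is bounded, and its derivative is the measure $\gamma\,d\tau+\sum_j\nu_j\mu_{j,t}$. Thus

$$\partial_\tau^2x_{tt}=W_{pp}\sum_j\nu_j\mu_{j,t}+O(1)\,d\tau .$$

Finally, with $\phi=\phi_i$,

$$-V_i=\big[\phi_{tt}+2\phi_{tx}x_t+\phi_{xx}(x_t,x_t)\big]+\langle\nu_i,x_{tt}\rangle.$$

The bracket and $\nu_i$ are uniformly $C^{1,1}$ in $\tau$, so (4.1) follows. □

THEOREM 4.2. *In the open square, the absolutely continuous part of $\mu$ has a bounded density. The singular part $\mu^s$ has purely atomic conditional measures on almost all vertical and almost all horizontal lines.*

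*Proof.* On the set $Z_i=\{w_i=0\}\cap R$ we have $(w_i)_t=0$. Let $E_k$ consist of the points $(t,\tau)\in Z_i$ such that

$$|(w_i)_t(t',\tau)|\ge|t'-t|/k\quad\text{whenever }(t',\tau)\in R,\ |t'-t|<1/k .$$

Since $(w_i)_t$ is Lipschitz, two points of $E_k$ with $|t-t'|<1/k$ satisfy $|t-t'|\le Ck|\tau-\tau'|$. So $E_k$ lies on finitely many Lipschitz graphs over the $\tau$-axis. Almost every level set of a Lipschitz function on a bounded interval is finite. It follows that, for a.e. $t$, $V_i$ vanishes on the section of $Z_i$ outside a countable set.

The function $V_i'$ has bounded variation. It vanishes at every non-isolated zero of $V_i$ at which it is continuous. The non-atomic part of the derivative of a function of bounded variation does not charge its level sets [1, Proposition 3.92]. Hence the non-atomic part of (4.1) vanishes on the section of $Z_i$.

Let $\mu^d_{j,t}$ be the non-atomic part of $\mu_{j,t}$. On the set where the active indices are exactly those of $S$, we obtain

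$$\sum_{j\in S}\kappa_{ij}\,\mu_{j,t}^{d}=-f_i\,d\tau\qquad(i\in S).$$

Inverting the matrix gives $\mu^d_{j,t}\le C\,d\tau$. The atoms form a set with countable vertical sections, hence of area zero, so they make up exactly $\mu^s$. Horizontal lines are treated in the same way. □

## 5. Rectifiability of the singular part

THEOREM 5.1. *Let the extremal be regular and let the $\phi_i$ be locally $C^{3,1}$. Then in $(0,1)^2$*

$$\mu_i=\vartheta_i\,dz+\theta_i\,\mathcal H^1|_\Sigma ,\tag{5.1}$$

*where $\vartheta_i,\theta_i$ are bounded, $\mathcal H^1$ is length, and $\Sigma$ is a countable union of $C^1$ arcs nowhere tangent to a characteristic.*

It suffices to show that $\mu^s$ is carried by countably many Lipschitz curves. Indeed, (3.1) gives $\mu\le C\mathcal H^1$ in the open square, so these curves can be replaced by $C^1$ curves. The points where the tangent is vertical or horizontal have a null projection on one axis, so they carry no mass.

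Suppose the contrary. By exhaustion there is a Borel set $E$ of area zero, with $\mu(E)>0$, that meets every Lipschitz curve in a $\mu$-null set. In particular its monotone subsets are null, since they lie on Lipschitz graphs after a rotation by $\pi/4$. We first shrink $E$.

*Choice of one constraint.* Let $\rho_j=d\mu_j/d\mu$. Since $\sum\kappa_{ij}\rho_i\rho_j>0$, at almost every point some $i$ has $\rho_i>0$ and $\sum_j\kappa_{ij}\rho_j>0$. We may suppose that one rectangle $R$ and one index $i$ serve for all of $E$. Write

$$w=w_i\ge0,\qquad\zeta=w_{t\tau},\qquad \Delta(s,s';\tau)=\zeta(s',\tau)-\zeta(s,\tau).$$

By (4.1), for a rectangle $S=[s,s']\times[\tau,\tau']$,

$$|\Delta(s,s';\tau')-\Delta(s,s';\tau)|\le C\mu(S)+C|S|.\tag{5.2}$$

For two zeros $z_1,z_2$ of $w$,

$$w(t_1,\tau_2)+w(t_2,\tau_1)=-\int_{t_1}^{t_2}\!\!\int_{\tau_1}^{\tau_2}\zeta .\tag{5.3}$$

Thus the zero set of $w$ is locally monotone where $\zeta\ne0$. We may therefore suppose that $w=\zeta=0$ on $E$.

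*Choice of a graph.* By Theorem 4.2 we may suppose that each point of $E$ is an atom of both conditional measures. At such a point, by (4.1), $\zeta_t(t,\cdot)$ has one-sided limits $b_-<b_+$, and $\zeta_\tau(\cdot,\tau)$ has one-sided limits $b'_-<b'_+$.

A Borel set with countable sections is a countable union of Borel graphs [8, Theorem 18.10]. Apply this in both directions, and then use the theorems of Lusin and Egorov. We obtain a compact $\Gamma_0\subset E$ of positive measure which is the graph of a homeomorphism $\chi:G\to G'$. On $\Gamma_0$ the four limits are continuous and are attained uniformly.

Next choose a compact $\Gamma\subset\Gamma_0$ of positive measure whose points project to density points of $G$ and $G'$, with uniform convergence of the densities.

For $z_0\in\Gamma$ and small $r$, let $J=[\tau_0-\rho(r),\tau_0+\rho(r)]$. Here $\rho(r)\to0$ and $\rho(r)\ge\sqrt r$, and $\rho(r)$ is so large that the interior of $J$ contains $\chi(t)$ for all $t\in G$ with $|t-t_0|\le r$. For these $t$, with $b_\pm=b_\pm(z_0)$,

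$$\zeta_t(t,\tau)=b_\pm+o(1)\quad\text{for a.e. }\tau\in J\text{ with }\pm(\tau-\chi(t))>0 .\tag{5.4}$$

The other values of $t$ within $r$ of $t_0$ have measure $o(r)$. Hence, for $t_0-r\le s<s'\le t_0+r$ and $\tau\in J$,

$$\Delta(s,s';\tau)=b_-(s'-s)+(b_+-b_-)\,\big|\{t\in G\cap[s,s']:\chi(t)<\tau\}\big|+o(r).\tag{5.5}$$

All error terms are uniform in $z_0\in\Gamma$.

Suppose that $b_->0$ or $b_+<0$ at a point of $\Gamma$. Then (5.5) and $\zeta|_\Gamma=0$ give $|t_1-t_2|\le C|\tau_1-\tau_2|$ for nearby pairs in $\Gamma$, so $\Gamma$ is null near that point. Removing such points, we may suppose that on $\Gamma$

$$b_-\le0\le b_+,\qquad b'_-\le0\le b'_+ .$$

The situation is now invariant under reflection of either variable and under their exchange.

We use the following fact. A maximum $\Lambda$ of functions with uniformly bounded second derivatives is semiconvex. The singular part of $\Lambda''$ is nonnegative, and almost everywhere $\Lambda''$ is at least the second derivative of any twice differentiable function attaining the maximum. It is applied to the quotients $(w(t,\sigma)-w(t,\tau))/|\tau-\sigma|$. For a.e. $t$ all of them are twice differentiable, with second derivative equal to $\operatorname{sign}(\sigma-\tau)$ times the mean of $\zeta_t(t,\cdot)$ between $\sigma$ and $\tau$.

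LEMMA 5.2. *Let $z_0\in\Gamma$, let $t_1<t_2$ be within $r$ of $t_0$, and let $|\sigma-\tau_0|\le r$. Let $l$ be the affine function equal to $w(\cdot,\sigma)$ at $t_1$ and $t_2$. Then*

$$w(t,\sigma)-w(t,\tau)\le l(t)+o(r^2)|\tau-\sigma|\qquad(t_1\le t\le t_2,\ \tau\in J).$$

*Proof.* Add to $l$ a positive constant, which will tend to zero at the end. Put

$$\Lambda_\pm(t)=\max\Big\{0,\ \sup_{\tau\in J,\ \pm(\tau-\sigma)>0}\frac{w(t,\sigma)-l(t)-w(t,\tau)}{|\tau-\sigma|}\Big\},\qquad\Lambda=\Lambda_++\Lambda_- .$$

The numerator is negative for $\tau$ near $\sigma$, so positive suprema are attained. Also $\Lambda(t_1)=\Lambda(t_2)=0$, and $\Lambda''\ge0$ a.e. where $\Lambda=0$.

Let $t\in G$ and $\Lambda(t)>0$. Then $w(t,\sigma)>l(t)>0$, so $\chi(t)\ne\sigma$. By symmetry suppose $\chi(t)>\sigma$. The numerator has its largest value at $\tau=\chi(t)$. Hence $\Lambda_+(t)>0$, with a maximizer in $(\sigma,\chi(t)]$. By (5.4), $\Lambda_+''\ge-b_--o(1)$ at almost every such $t$.

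If $\Lambda_-(t)>0$, then (5.4) gives $\Lambda_-''\ge b_--o(1)$. If $\Lambda_-(t)=0$, then $\Lambda_-''\ge0\ge b_-$.

Thus $\Lambda''\ge-o(1)$ a.e. on $G$, while $\Lambda''\ge-C$ elsewhere. The negative part of $\Lambda''$ has mass $o(r)$, and so $\Lambda\le o(r^2)$. □

LEMMA 5.3. *Fix $D\ge1$. Let $z_1,z_2\in\Gamma$ with $|z_1-z_2|\le r$, and let $t_1\le s<s'\le t_2$. Then, with $C$ independent of $D$,*

$$\pm\Delta(s,s';\tau_1\pm Dr)\ge-CD^{-1/2}r-o(r).$$

*Proof.* We take the upper sign and $z_0=z_1$. Put $h=D^{-1/2}r$ and

$$\Lambda(t)=\max_{\tau\in J,\ \tau\ge\tau_1+Dr}\frac{w(t,\tau_1)-w(t,\tau)}{\tau-\tau_1}.$$

By (5.3), $w(t_2,\tau_1)\le Cr^3$. So Lemma 5.2 gives $\Lambda\le Ch^2$ on $[t_1,t_2]$ for small $r$.

On the closed set $H=\{t\in G\cap[t_1,t_2]:\chi(t)\ge\tau_1+Dr\}$ we have $\Lambda\ge0$, with a maximizer not above $\chi(t)$. Hence $\Lambda''\ge-b_--o(1)$ a.e. on $H$. On the rest of $G\cap[t_1,t_2]$, $\Lambda''\ge-b_+-o(1)$. Comparing with (5.5), we get

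$$\Delta(s,s';\tau_1+Dr)\ge\Lambda'(s+)-\Lambda'(s'-)-o(r).$$

At a point of $H$ at distance at least $h$ from $t_1$ and $t_2$, semiconvexity and the two bounds on $\Lambda$ force both one-sided derivatives to be $O(h)$. This proves the lemma when $s$ and $s'$ are such points.

In general, first discard the parts of $[s,s']$ within $h$ of $t_1$ or $t_2$, at a cost $Ch$. Then discard the parts before the first and after the last remaining point of $H$, or everything if there is no such point. These parts contribute at least $-o(r)$, by (5.5) and $b_+\ge0$. □

LEMMA 5.4. *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $z_1,z_2\in\Gamma$ are sufficiently close, $t_1<t_2$, and $S$ is the rectangle they span, then*

$$|\Delta(t_1,t_2;\tau)|\le\varepsilon|z_1-z_2|+C_\varepsilon\,\mu(S)\quad\text{for }\tau\text{ between }\tau_1\text{ and }\tau_2 .$$

*Proof.* Put $r=|z_1-z_2|$. Since always $|\Delta|\le Cr$, it suffices to show that $\Delta=o(r)$ along any sequence of pairs with $r\to0$ and $\mu(S)=o(r)$. By reflection, suppose $\tau_1>\tau_2$.

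Move the origin to $(t_1,\tau_2)$ and magnify by $1/r$. Along a subsequence, $S$ tends to a rectangle $[0,d_1]\times[0,d_2]$. The claim is trivial if $d_1d_2=0$, so let both be positive. By (5.2), along a further subsequence $\zeta/r$ tends on this rectangle to a Lipschitz function $X(t)+Y(\tau)$. Since $\zeta(z_1)=\zeta(z_2)=0$,

$$X(0)+Y(d_2)=X(d_1)+Y(0)=0 .\tag{5.6}$$

By (5.3), the rescaled functions $r^{-3}[w(\cdot,\tau_1)-w(\cdot,\tau_2)]$ are bounded. We may suppose that they tend uniformly to a function $y$. With a bar denoting the mean value,

$$y(0)\le0\le y(d_1),\qquad y'=d_2(X+\bar Y).$$

We claim that $X$ is nondecreasing on every compact interval on which $y>0$. Fix such an interval and $D\ge1$. Suppose that the corresponding unscaled interval contains some $t\in G$ with $\tau_1\le\chi(t)\le\tau_1+Dr$. Apply Lemma 5.2, with the variables exchanged and radius $(D+1)r$, to $w(t,\cdot)$ on $[\tau_2,\chi(t)]$. The chord decreases from $w(t,\tau_2)$ to $0$, and $w(t_1,\tau_1)=0$. Therefore

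$$w(t,\tau_1)\le w(t,\tau_2)+o(r^3).$$

This contradicts $y>0$ when $r$ is small, so there is no such $t$.

By (5.5), the increments of $\zeta$ over the interval at heights $\tau_1$ and $\tau_1+Dr$ then differ by $o(r)$. By Lemma 5.3, the increment of $X$ is at least $-CD^{-1/2}$. Letting $D\to\infty$ proves the claim. In the same way, $X$ is nonincreasing where $y<0$.

Thus $y$ is convex where it is positive and concave where it is negative. In view of its signs at the ends, $y$ is first negative, then zero, then positive, and some of these stages may be absent. It follows that $y'\ge0$, and that $y'$ first decreases and then increases. That is,

$$X+\bar Y\ge0,\qquad X\le\max\{X(0),X(d_1)\}.$$

Exchanging the variables gives $\bar X+Y\ge0$. By (5.6), this implies $\bar X\ge\max\{X(0),X(d_1)\}$. Hence $X$ is constant, which proves the lemma. □

Let $S(z,r)$ be the closed square with centre $z$ and side $2r$.

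LEMMA 5.5. *On a subset of $\Gamma$ of positive measure, $\limsup_{r\to0}\mu(S(z,r))/r>0$.*

*Proof.* Otherwise $\mu(S(z,r))=o(r)$ uniformly on a compact $\Gamma_1\subset\Gamma$ of positive measure. Let $r=5^{-k}$, and divide each grid square of side $5r$ into five columns and five rows. Call a point of $\Gamma_1$ *inner* if its square contains points of $\Gamma_1$ in columns on both sides of its own column, or in rows on both sides of its own row.

Let $(t,\chi(t))$ be inner in the first sense, with column $[s,s+r]$. Apply Lemma 5.3 with radius $5r$ and both signs, and move to the height $\chi(t)$ by (5.2). This gives $|\Delta(s,s+r;\chi(t))|\le CD^{-1/2}r+o(r)$ for every fixed $D$. So this increment is $o(r)$, uniformly.

Now use (5.5), with one base point for the whole interval $[s,s+r]$. It confines the number

$$\big|\{t'\in G\cap[s,s+r]:\chi(t')<\chi(t)\}\big|$$

to an interval of length $o(r)$ that does not depend on $t$. Since $\chi$ is injective, this number is uniformly distributed as $t$ runs over $G\cap[s,s+r]$. So the values of $t$ in question have measure $o(r)$. Sum over $s$, use (3.1), and argue in the same way for rows. We find that the inner points have $\mu$-measure $o(1)$.

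In each square of side $5r$, the points that are not inner lie in at most four of the 25 subsquares. Let $H_k$ be the entropy of the normalized measure $\mu|_{\Gamma_1}$ with respect to the grid of side $5^{-k}$. Then $H_k-H_{k-1}\le\log4+o(1)$. But by (3.1) every grid square has mass at most $C5^{-k}$, so $H_k\ge k\log5-C$. This is a contradiction. □

*Proof of Theorem 5.1.* By Lemma 5.5 and the Besicovitch density theorem, there are $z_0\in\Gamma$ and a sequence $r\to0$ such that $S=S(z_0,r)$ and $K=\Gamma\cap S$ satisfy

$$\mu(K)\ge cr,\qquad\mu(S\setminus K)=o(r).$$

Let $[t',t'']$ be the smallest interval containing the projection of $K$ on the $t$-axis.

Let $K^+$ consist of the points of $K$ that are higher than all points of $K$ to their left, or higher than all points of $K$ to their right. This set is compact and contains the leftmost and rightmost points of $K$. It is a union of two monotone sets, so $\mu(K^+)=0$. Its points are atoms of the vertical conditional measures, so its projection on the $t$-axis is Lebesgue null.

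Consider a complementary interval $(t_1,t_2)\subset[t',t'']$ of this projection, with $z_1,z_2\in K^+$. All points of $K$ over it lie below $\min(\tau_1,\tau_2)$. Hence the rectangles

$$(t_1,t_2)\times[\min(\tau_1,\tau_2),\tau_0+r]$$

are disjoint subsets of $S\setminus K$. Also $\sum|z_1-z_2|\le Cr$, by monotonicity. Lemma 5.4 and (5.2) now give

$$|\Delta(t',t'';\tau_0+r)|\le\sum|\Delta(t_1,t_2;\tau_0+r)|\le C\varepsilon r+C_\varepsilon\,\mu(S\setminus K)+Cr^2 .$$

Thus $\Delta(t',t'';\tau_0+r)=o(r)$. By reflection, $\Delta(t',t'';\tau_0-r)=o(r)$ as well.

On the other hand, by (5.5) and (3.1), the difference of these two numbers is at least $c\mu(K)-o(r)\ge c'r$. This contradiction proves the theorem. □

Together with Proposition 2.3, this gives a condition that is both necessary and sufficient.

COROLLARY 5.6. *In (2.3), let $U$ be the whole space and $g_0=|u|^2/2$. Suppose that the $\phi_i$ are locally $C^{3,1}$, that the active vectors $B^*\nabla_x\phi_i$ are always linearly independent, and that a strictly feasible pair exists. Then an admissible $x$ is optimal if and only if (i)–(iii) hold with a Lipschitz $p$ and with multipliers of the form (5.1) in the open square.*

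## 6. A problem solved in closed form and sharpness of the hypotheses

Consider the scalar problem

$$\frac12\iint_Qx_{t\tau}^2\,dz\longrightarrow\inf,\qquad x\ge0,\quad x(t,0)=\alpha(t),\quad x(0,\tau)=\beta(\tau).\tag{6.1}$$

Here $\alpha,\beta$ are positive and absolutely continuous, with $\alpha(0)=\beta(0)=d$. Least-norm problems of this type also govern boundary non-crossing probabilities of Gaussian fields [7].

Extend $\alpha$ by the constant $\alpha(1)$, and let $\hat\alpha$ be its convex envelope on $[0,\infty)$. The measure $\rho_\alpha=t\,\hat\alpha''(dt)+(\min\alpha)\delta_\infty$ on $(0,1]\cup\{\infty\}$ has mass $d$, and

$$\hat\alpha(t)=\int(1-t/s)_+\,\rho_\alpha(ds).$$

Define $\hat\beta$ and $\rho_\beta$ in the same way. On $(0,d)$, let $T$ be nondecreasing with distribution $\rho_\alpha$, and let $S$ be nonincreasing with distribution $\rho_\beta$.

THEOREM 6.1. *The unique solution of (6.1) is*

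$$x=(\alpha-\hat\alpha)(t)+(\beta-\hat\beta)(\tau)+\int_0^d\Big(1-\frac t{T(\xi)}\Big)_+\Big(1-\frac\tau{S(\xi)}\Big)_+d\xi .\tag{6.2}$$

*Its multiplier $\mu$ is the image under $(T,S)$ of the measure $d\xi/(TS)$ on $\min\beta<\xi<d-\min\alpha$. In particular, it is carried by one decreasing curve.*

*Proof.* The function (6.2) is nonnegative and has the required boundary values. The measure $\mu$ is finite, and differentiation gives $x_{t\tau}=\mu(N(z))$.

At a point $(T(\xi_0),S(\xi_0))$, the first factor of the integrand vanishes for $\xi<\xi_0$ and the second for $\xi>\xi_0$. Also $\alpha=\hat\alpha$ on the support of $\hat\alpha''$, and likewise for $\beta$. Hence $x=0$ $\mu$-a.e. For every admissible $y$,

$$\iint x_{t\tau}(y-x)_{t\tau}\,dz=\int(y-x)\,d\mu\ge0 .$$

Strict convexity completes the proof. □

For example, let $\alpha(t)=\beta(t)=\varepsilon+(1-t)^2$ with $0<\varepsilon<1$. Then $T=\sqrt\xi$ and $S=\sqrt{1+\varepsilon-\xi}$ for $\varepsilon<\xi<1$. The multiplier is $2/\sqrt{1+\varepsilon}$ times arc length on the part of the circle $t^2+\tau^2=1+\varepsilon$ that lies in $Q$. The adjoint function $p=-x_{t\tau}$ is Lipschitz, but its mixed derivative is not an integrable function.

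*Remark 6.2.* The same happens in the exact setting of [10]. Take $n=2$, $a(x)=\{v:v_2\ge v_1^2/2\}$, $L=x_2$, the constraint $x_1\ge0$, and zero boundary data for $x_2$. The cost reduces to

$$\tfrac12\iint(1-t)(1-\tau)(x_1)_{t\tau}^2\,dz.$$

In the variables $t'=-\log(1-t)$ and $\tau'=-\log(1-\tau)$, this is (6.1) on the quadrant. For the data $\varepsilon+(1-t')_+^2$ and $\varepsilon+(1-\tau')_+^2$, formula (6.2) and its proof are unchanged, and Slater's condition holds.

The conditions of [10, Theorem 5.1] force $p_2=(1-t)(1-\tau)$, and then $p_1=-(x_1)_{t'\tau'}$. The mixed derivative of $p_1$ is a nonzero measure on a curve. So no adjoint function of the class required there exists.

*Remark 6.3.* Take the cost in (6.1), zero boundary data, and a constraint $x\ge\psi$. For a finite measure $\mu\ge0$ with compact support in $(0,1)^2$, put

$$x_\mu=\int\min(t,s)\min(\tau,\sigma)\,\mu(ds,d\sigma),\qquad\psi=x_\mu-\psi_0 .$$

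Here $\psi_0\ge0$ is smooth, vanishes near $\operatorname{supp}\mu$, and is positive on the axes. Then $x_\mu$ is optimal with multiplier $\mu$. If $\mu$ has bounded marginals, then $\psi\in C^{1,1}$. So for $C^{1,1}$ constraints every such measure occurs, and (3.1) cannot be improved.

Now let $F$ be a Cantor function with Hölder exponent $\delta<1$, and let $\omega\ge0$ be a smooth cutoff such that $\mu=\omega(t,\sigma)\,dt\,dF(t+\sigma)$ is nonzero. Integration by parts gives

$$(x_\mu)_{tt}=\int\partial_\sigma\big[\min(\tau,\sigma)\,\omega(t,\sigma)\big]F(t+\sigma)\,d\sigma .$$

Taking $t+\sigma$ as the variable of integration shows that this function is $C^{1,\delta}$. The same holds for $(x_\mu)_{\tau\tau}$, so $\psi\in C^{3,\delta}$. Yet $\mu$ is singular and satisfies $\mu(S(z,r))\le Cr^{1+\delta}$, so it charges no Lipschitz curve. Thus Theorem 5.1 fails for $C^{3,\delta}$ constraints, for every $\delta<1$.
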